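# Exact Learning Curves for Multi-Output Kernels with Differential Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a kernel method gains by coupling its outputs when the data are accurate and the inputs are scarce. We consider kernels of Gaussian type whose outputs satisfy an arbitrary system of linear partial differential equations with constant coefficients. For random inputs we find the exact leading term of the logarithm of the optimal worst-case error, separately for each output. The result covers common inputs, separate inputs and unequal sample sizes. The rate is set by the dimension of the characteristic variety, and its constant by an optimization over subspaces of the output space. Spectral filters attain this rate, and no choice of inputs improves it for the field as a whole. For example, in $p$ dimensions one sample is worth $p$ samples of componentwise learning with the curl-free kernel, $p/(p-1)$ with the divergence-free kernel, and one with any decomposable kernel.

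## 1 Introduction

This paper measures the value of coupling the outputs of a kernel method. The question comes from (Baldassarre et al, 2011), where spectral regularization was extended to matrix valued kernels and vector-valued learning was compared with multi-task learning. We have three aims:

- Finding the exact learning curve of each output, for every system of linear differential constraints with constant coefficients.
- Showing that spectral filters with random inputs attain it.
- Deciding when coupling helps if all the outputs are observed at the same inputs.

The main outcome is that the optimal worst-case error on the $j$-th output, from $n$ exact samples, is
$$\exp\Big(-\frac{1+o(1)}{2m}\Big(\frac{m!\,n}{\mu_j}\Big)^{1/m}\log n\Big),$$
where $m$ and $\mu_j$ are explicit algebraic invariants of the constraints and of the sampling scheme.

Baldassarre et al argued that correlated tasks sampled at different inputs act as additional data, and that the effect is lost when the inputs are shared. Their experiments with a decomposable kernel agree with this. Yet their noiseless experiments with divergence-free and curl-free kernels also use shared inputs, and show a clear gain. Their risk bound has the same rate for all bounded kernels and cannot separate the two cases. Our formula identifies the property of the kernel that decides between them.

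Several lines of work are related. Optimal rates for vector-valued spectral algorithms are known for scalar multiples of the identity (Meunier et al, 2024), and the benefit of separate inputs in kriging is examined in (Chen et al, 2026). Kernels satisfying differential constraints are constructed in (Jidling et al, 2017; Lange-Hegermann, 2018; Härkönen et al, 2023). Error estimates for divergence-free and curl-free interpolation are given in (Fuselier, 2008; Sun et al, 2026). For the Gaussian kernel and quasi-uniform inputs, the classical bounds have the form $\exp(-cn^{1/p}\log n)$ with a constant that is not sharp (Wendland, 2005; Rieger and Zwicknagl, 2010). Matching bounds for one input and one output are proved in (Karvonen, 2022). For the kernels of Baldassarre et al, the effect of coupling lies precisely in the constant $c$.

On the algebraic side, the number of generic gradients that determine a polynomial is closely tied to the theorem of (Alexander and Hirschowitz, 1995). Our rank computation adapts the stationarity argument of Ådlandsvik and Nenashev, as presented in (Blomenhofer and Casarotti, 2023). The ratios that appear are slopes in the sense of (Harder and Narasimhan, 1975), and they resemble the necessary density conditions of (Venkataramani and Bresler, 2004). A rank statement gives no error bound, and most of our work goes into controlling singular values.

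The paper is organized as follows. Sect. 2 introduces the setting and Sect. 3 states the results. Sect. 4 treats specific kernels, Sect. 5 compares sampling schemes and Sect. 6 concludes. The proofs are in the appendix.

## 2 Learning under Differential Constraints: Basic Concepts

### 2.1 Sampling Schemes and Worst-case Error

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a matrix valued kernel $\Gamma$. Its elements are functions $f=(f^1,\dots,f^d):\mathbb R^p\to\mathbb R^d$. The input distribution $\rho$ has a bounded density and a bounded support $\mathcal X$. We write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm and $\|\cdot\|_\infty$ for the supremum on $\mathcal X$.

A *sampling scheme* is a finite family of coordinate projections $P_a$ of $\mathbb R^d$, called *sensors*, with weights $\pi_a>0$. Every output is read by at least one sensor. Sensor $a$ returns $P_af(x)$ at $\lfloor\pi_an\rfloor$ inputs, and all inputs are drawn independently from $\rho$. The vector of all observations is $Sf$.

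**Remark 1.** *Vector-valued learning has the single sensor $P=I$, with weight one. Multi-task learning has one sensor for each output, and the weights describe the sample sizes.*

The smallest worst-case error on the $j$-th output over the unit ball of $\mathcal H$ is
$$r_j=\sup\{\|f^j\|_\rho:\ \|f\|_\Gamma\le1,\ Sf=0\}.$$
No algorithm does better, because $f$ and $-f$ give the same data when $Sf=0$. Minimum norm interpolation attains $r_j$ for all $j$ at once.

### 2.2 Kernels of Gaussian Type

Let $L$ be a matrix of real polynomials with $d$ columns, and consider the system
$$L(\partial)f=0.\tag{1}$$
Let $\mathcal S_c$ be the space of real solutions that extend to entire functions with
$$|f|_c=\sup_{z\in\mathbb C^p}|f(z)|e^{-c|z|^2}<\infty .$$

**Definition 1.** *The kernel $\Gamma$ is of Gaussian type for (1) if one of the following holds.*

- **(K1)** *There are continuous inclusions $\mathcal S_c\subset\mathcal H\subset\mathcal S_{c'}$ for some $0<c<c'$.*
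- **(K2)** *We have $\Gamma(x,x')=B(\partial_x)\,\mathrm{diag}(K_i(x,x'))\,B(\partial_{x'})^\top$, with both operators acting on the $K_i$. Here $B\ne0$ is a real polynomial matrix, the $K_i$ are Gaussian kernels of any widths, and the rows of $L$ generate all polynomial rows that annihilate $B$.*

Every system has a kernel of type (K1): take the closed subspace of solutions in the RKHS of $e^{x\cdot x'}I$. The squared norm of that RKHS is $\pi^{-p}\int_{\mathbb C^p}|f|^2e^{-|z|^2}$, so $c=1/4$ and $c'=1/2$ work.

Type (K2) contains the Gaussian decomposable, divergence-free and curl-free kernels, and their sums. In this case $\mathcal H$ consists of the fields $B(\partial)u$, with $u_i$ in the RKHS of $K_i$, under the quotient norm. Again $\mathcal H\subset\mathcal S_{c'}$ continuously for some $c'$.

### 2.3 Degrees of Freedom and Measurements

For a subspace $W\subset\mathbb R^d$, consider the formal power series solutions of (1) with values in $W$. Let $h_W(D)$ be the dimension of the space of their truncations at degree $D$. This is a Hilbert function, so it is a polynomial for large $D$.

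Let $m$ be the degree of $h_{\mathbb R^d}$, which is the dimension of the characteristic variety. We assume $m\ge1$, since otherwise the solution space is finite dimensional. Define
$$q(W)=\lim_{D\to\infty}\frac{m!\,h_W(D)}{D^m},\qquad c(W)=\sum_a\pi_a\dim P_aW .$$
The integer $q(W)$ counts the free functions of $m$ variables in a $W$-valued solution. The number $c(W)$ counts the measurements made on such a solution, per unit of $n$. For type (K2) we have $m=p$ and
$$q(W)=\dim\big(W\cap\operatorname{range}B(\xi)\big)\quad\text{for almost every }\xi\in\mathbb R^p.\tag{2}$$

For $\tau>0$ put
$$\kappa(\tau)=\max_W\,[\,q(W)-\tau c(W)\,].\tag{3}$$
The bracket takes finitely many values, and $W=0$ shows that $\kappa(\tau)\ge0$. With $Y_j=\{y\in\mathbb R^d:y^j=0\}$, the *slopes* are
$$\mu=\max_{W\ne0}\frac{q(W)}{c(W)},\qquad \mu_j=\inf\{\tau>0:\ \text{some maximizer in (3) lies in }Y_j\}.$$
Since $W=0$ is a maximizer at $\tau=\mu$, we have $\mu_j\le\mu$.

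## 3 Learning Curves and Spectral Regularization

### 3.1 The Exact Error of Each Output

**Theorem 1.** *Let $\Gamma$ be of Gaussian type for (1), and fix a sampling scheme.*

*(i) For every $j$, in probability,*
$$\lim_{n\to\infty}\frac{\log(1/r_j)}{n^{1/m}\log n}=\frac1{2m}\Big(\frac{m!}{\mu_j}\Big)^{1/m},$$
*where the right side is $+\infty$ if $\mu_j=0$.*

*(ii) For $r=\max_jr_j$ the same limit holds with $\mu$ in place of $\mu_j$. For any other choice of inputs with the same cardinalities, the upper limit is at most this value.*

Three comments are in order. First, the formula does not involve $\rho$ or the widths of the Gaussians. Second, comparing the total number of unknowns with the total number of measurements would predict the slope $q(\mathbb R^d)/c(\mathbb R^d)$. This can be wrong, and the theorem says that fixed subspaces of outputs are the only obstruction. Third, the bound in (ii) also covers deterministic adaptive choices of the inputs, as one sees by running the rule on $f=0$.

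### 3.2 Spectral Filters and Perturbed Data

Following (Baldassarre et al, 2011), given data $y$ we define
$$\hat f=g_\lambda(S^*S/n)\,S^*y/n .$$
We assume that the filter is admissible with qualification at least $1/2$. That is,
$$|tg_\lambda(t)|\le C,\qquad |g_\lambda(t)|\le C/\lambda,\qquad |1-tg_\lambda(t)|\sqrt t\le C\sqrt\lambda\tag{4}$$
on an interval containing the spectrum. Tikhonov regularization, L2 boosting, the $\nu$-method and truncated SVD are examples.

**Theorem 2.** *In the setting of Theorem 1 let $\mu_j>0$, and put $\Psi_j=\frac1{2m}(m!\,n/\mu_j)^{1/m}\log n$. Let $0<\lambda_n\to0$ and $\varepsilon>0$. With probability tending to one,*
$$\|\hat f^j-f^j\|_\infty\le\big(e^{-\Psi_j}+\sqrt{\lambda_n}\big)^{1-\varepsilon}$$
*for all $\|f\|_\Gamma\le1$ and all data $y$ whose entries differ from those of $Sf$ by at most $\sqrt{\lambda_n}$.*

Thus one regularization parameter, matched to the size of the perturbations, serves all the outputs even when their learning curves differ.

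## 4 Kernels and Their Slopes

In this section all outputs are observed at the same inputs, so $c(W)=\dim W$. In the table $p\ge2$ and $W\neq0$.

| Kernel or constraint | $m$ | $q(W)$ | $\mu$ |
|---|---|---|---|
| $\sum_iK_i(x,x')A_i\neq0$ | $p$ | $\dim(W\cap\operatorname{range}\sum_iA_i)$ | $1$ |
| curl-free | $p$ | $1$ if $W=\mathbb R^p$, else $0$ | $1/p$ |
| divergence-free | $p$ | $\dim W-1$ | $(p-1)/p$ |
| proper mixture of these two | $p$ | $\dim W$ | $1$ |
| $\operatorname{div}f=0$ and $\operatorname{curl}f=0$ | $p-1$ | $2$ if $W=\mathbb R^p$, else $0$ | $2/p$ |
| one scalar equation of order $k\ge1$ | $p-1$ | $k$ | $k$ |

The first four rows follow from (2). The range of $B(\xi)$ is $\mathbb R\xi$ for the curl-free kernel and $\xi^\perp$ for the divergence-free one. In the fifth row $f$ is the gradient of a harmonic function, and a proper subspace $W$ removes one of its variables. In the last row $h_{\mathbb R}(D)=\binom{D+p}p-\binom{D-k+p}p$.

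For type (K2), learning a nonzero output from its own samples has slope one. This is Theorem 1 applied to the corresponding row of $B$. Hence, on the scale of Theorem 1, *$n$ samples with the coupled kernel are worth $n/\mu$ samples of componentwise learning*. Since $q(W)\le\dim W$, formula (2) gives a complete criterion for a gain.

**Corollary 1.** *For type (K2) with common inputs, $\mu<1$ if and only if no fixed nonzero vector lies in the range of $B(\xi)$ for almost every $\xi$.*

A rank one decomposable kernel and the curl-free kernel are both driven by a single scalar function. Only the second gains, because its output direction turns with the frequency. A proper mixture of the divergence-free and curl-free kernels gains nothing on this scale. The equal mixture is in fact diagonal.

## 5 Vector-valued versus Multi-task Learning

In the multi-task scheme, replacing $W$ by the smallest coordinate subspace containing it preserves $c(W)$ and cannot decrease $q(W)$. This proves the following comparison.

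**Corollary 2.** *With $n$ separate inputs for each task, $\mu$ is the maximum of $q(W)/\dim W$ over nonzero coordinate subspaces. With $n$ common inputs it is the maximum over all nonzero subspaces.*

For $d$ identical tasks the two slopes are $1/d$ and $1$, which is the example of Baldassarre et al. For divergence-free and curl-free fields the two slopes coincide, so common inputs lose nothing.

Unequal sample sizes are also covered. For the divergence-free kernel with $\lfloor\pi_in\rfloor$ separate samples of the $i$-th component, (3) gives
$$\mu=\max_{J\ne\emptyset}\frac{|J|-1}{\sum_{i\in J}\pi_i},\qquad \mu_j=\min\{\mu,\ 1/\pi_j\}.$$
Components with $\pi_j\ge1/\mu$ are learned at the rate given by their own samples. All the others improve to a common rate.

## 6 Conclusion

We obtained the exact logarithmic learning curve of every output under arbitrary linear differential constraints with constant coefficients. Common inputs can multiply the effective sample size, and a slope determines the factor.

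The results concern fixed dimensions, analytic kernels and vanishing perturbations. They do not give sharp constants for kernels of finite smoothness or for a fixed noise level. Those cases, and constraints with variable coefficients, are left open.

## Appendix: Proofs

The letter $C$ denotes constants that may depend on the problem and on the fixed parameters $\tau,\delta,\eta,\varepsilon$, but not on $D$ or $n$. The integer $D$ is large, and
$$N=\binom{D+m}m\sim\frac{D^m}{m!}.$$
We often use that $e^{CD}\le D^{\delta D}$ for fixed $\delta>0$ and large $D$. Taylor truncation at degree $K$ is denoted by $T_K$. For a polynomial $g$, $|g|$ is the Euclidean norm of its coefficients.

Up to and including Proposition 2, the sensors are arbitrary linear maps with at most $d$ rows. We assume only that $h_{\mathbb R^d}(D)=O(D^m)$, with $1\le m\le p$. In particular $q:=q(\mathbb R^d)$ may be zero.

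## Appendix A: Exponential Solutions and Generic Samples

Let $R=\mathbb R[\xi_1,\dots,\xi_p]$, and let $\mathcal M$ be $R^{1\times d}$ modulo the rows of $L$. Put $\mathcal M_W=\mathcal M/RW^\perp$. A formal solution $f$ corresponds to the linear functional $v\mapsto(v(\partial)f)(0)$ on $\mathcal M$. Thus $h_W(D)$ is the dimension of the image in $\mathcal M_W$ of the rows of degree at most $D$.

We use Noether normalization in its degree preserving form. It is obtained by applying the graded version to the homogenized annihilator of $\mathcal M$ (see Eisenbud, 1995, Ch. 13). After a real linear change of variables we have $x=(s,t)$ and $\xi=(\xi',\theta)$ in $\mathbb R^m\times\mathbb R^{p-m}$, with the following property. For each $i\le p-m$, the module $\mathcal M$ is annihilated by a polynomial $\chi_i(\xi',\theta_i)$ of total degree $k_i$ that is monic of degree $k_i$ in $\theta_i$.

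Consequently $\mathcal M$ is generated over $R'=\mathbb R[\xi']$ by the coordinate rows times the monomials $\theta^\gamma$ with $\gamma_i<k_i$. Division by the $\chi_i$ does not raise degrees, so
$$q(W)=\operatorname{rank}_{R'}\mathcal M_W.\tag{5}$$
Let $L'(\xi')$ be a matrix of relations presenting $\mathcal M$ over $R'$ with these generators.

For $\zeta\in\mathbb R^m$, let $E_\zeta$ be the space of analytic solutions of the form $e^{\zeta\cdot s}g(t)$. It is invariant under translations. For any space $E$ of functions, $E(W)$ denotes its $W$-valued members.

**Lemma 1.** *(i) The function $\dim E_\zeta(W)$ is bounded and upper semicontinuous in $(\zeta,W)$. For fixed $W$ it equals $q(W)$ outside a proper algebraic set.*

*(ii) There is an entire $d\times q$ matrix $F(x,\zeta)=e^{\zeta\cdot s}b(t,\zeta)$ with*
$$|F(x,\zeta)|\le e^{C(1+|x|)(1+|\zeta|)}\quad\text{on }\mathbb C^p\times\mathbb C^m.$$
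*For real $\zeta$ its columns lie in $E_\zeta$, and for almost every $\zeta$ they are independent.*

*Proof.* The space $E_\zeta$ is dual to the finite dimensional space $\mathcal M/(\xi'-\zeta)\mathcal M$. A functional gives the solution whose $g^j(t)$ is its value on $e^{t\cdot\theta}$ times the $j$-th coordinate row. In terms of the initial data $y_\gamma=\partial^\gamma g(0)$, this identifies $E_\zeta(W)$ with
$$\{y=(y_\gamma):\ L'(\zeta)y=0,\ y_\gamma\in W\text{ for all }\gamma\}.$$
Part (i) follows from this description and (5).

Choose a polynomial matrix $Y$ whose columns are a basis of $\ker L'$ over the field of rational functions. For $l<k_i$, let $\varphi_{i,l}(\cdot,\zeta)$ solve $\chi_i(\zeta,\partial)\varphi=0$ with $\varphi^{(l')}(0)=\delta_{ll'}$ for $l'<k_i$. Set
$$b(t,\zeta)=\sum_\gamma Y_\gamma(\zeta)\prod_i\varphi_{i,\gamma_i}(t_i,\zeta).$$
The columns of $F$ are then the members of $E_\zeta$ with initial data $Y(\zeta)$. The coefficient of $\theta_i^{k_i-l}$ in $\chi_i$ is $O((1+|\zeta|)^l)$. By recursion, $|\varphi^{(l)}(0)|\le(C(1+|\zeta|))^l$ for all $l$, which gives the bound. ∎

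Let $\Delta_i$ be the forward difference in $\zeta_i$ with step $1/D$. We define a linear map from $\mathbb R^{qN}$ to the solutions of (1) by
$$Gu=\sum_{|\beta|\le D}G_\beta u_\beta,\qquad G_\beta(x)=D^{|\beta|}(\Delta^\beta F)(x,0).$$
For $\alpha\in\mathbb N^m$ with $|\alpha|\le D$, Newton's formula reads
$$F(x,\alpha/D)=\sum_{\beta\le\alpha}\binom\alpha\beta D^{-|\beta|}G_\beta(x).\tag{6}$$

The function $G_\beta$ is an average of $\partial_\zeta^\beta F$ over points of $[0,1]^m$. Cauchy's inequality with polyradius $D/\varrho$, together with $\beta!\le D^{|\beta|}$, gives
$$|Gu(z)|\le e^{C(D+\varrho)}\varrho^D|u|\qquad(|z|\le\varrho,\ \varrho\ge1).\tag{7}$$
Taking $\varrho=D$ and summing the Taylor tail, we obtain
$$\|Gu-T_KGu\|_\infty\le e^{CD}D^{D-K}|u|\qquad(D\le K\le2D).\tag{8}$$
The same bound holds for truncation in the variables $t$ alone.

The next lemma is an elementary inequality of Remez type.

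**Lemma 2.** *Let $\Theta$ be a complex polynomial in $\nu$ variables, of degree at most $K\geq1$ in each. Let $\omega\in\mathbb C^\nu$ satisfy $\max_i|\omega_i|\le\varrho$ and $\Theta(\omega)\ne0$. If $Z$ is uniform on $[-\varrho,\varrho]^\nu$, then for $\lambda>0$*
$$\mathrm P\big[\,|\Theta(Z)|\le e^{-2K\lambda}|\Theta(\omega)|\,\big]\le C^\nu e^{-\lambda}.$$

*Proof.* In one variable, $|\Theta(\omega)/\Theta(Z)|\le\prod_i(1+2\varrho/|Z-z_i|)$, where the $z_i$ are the roots. The square root of each factor has expectation at most $C$. Hölder's inequality gives $\mathrm E|\Theta(\omega)/\Theta(Z)|^{1/2K}\le C$. Replacing the coordinates of $\omega$ one at a time and conditioning gives the bound $C^\nu$ in $\nu$ variables. Markov's inequality concludes the proof. ∎

After a change of $C$, the lemma also holds for independent points of $\mathbb R^p$ with uniformly bounded densities and supports. A polynomial $g$ has $|g(\omega)|\ge|g|$ somewhere on the unit torus. Therefore, for scalar polynomials of degree at most $K$,
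$$\rho\{x:|g(x)|\ge e^{-CK}|g|\}\ge\tfrac12 .\tag{9}$$
In particular $|g|$, $\|g\|_\rho$ and $\|g\|_\infty$ agree up to factors $e^{CK}$.

The last lemma is the stationarity argument, adapted to several sensors and to translations.

**Lemma 3.** *Let $E$ be a finite dimensional, translation invariant space of real analytic maps $\mathbb R^p\to\mathbb R^d$. Let $d_0=\sum_a\operatorname{rank}P_a$, and let $\nu_a\ge0$ be integers. For almost every choice of $\nu_a+d_0$ inputs for each sensor, the members of $E$ with zero data form a space of dimension at most*
$$\max_W\Big[\dim E(W)-\sum_a\nu_a\dim P_aW\Big].$$

*Proof.* Draw all points independently from a Gaussian distribution. Let $U_k$ be the subspace with zero data at $\nu_a+k$ inputs for each sensor. For a further point $x$, put $V_{a,k}(x)=\{P_af(x):f\in U_k\}$.

Ranks of analytic matrices are almost everywhere constant, so $\dim V_{a,k}(x)$ is almost surely constant. These dimensions do not increase with $k$, and their sum over $a$ is at most $d_0$. Hence for some $k\le d_0$ none of them changes from $k$ to $k+1$. Fix this $k$.

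Adding one independent input, for any sensor, almost surely leaves every $V_{a,k}(x)$ unchanged. The same is true when one input is replaced by a fresh one, because both designs can be compared with their union. Replacing all inputs in turn, we see that two independent designs give the same $V_{a,k}(x)$. So for almost every $x$ this subspace is almost surely constant. Translating $x$ and all inputs together preserves both the subspace and the null sets. Thus there are fixed subspaces $V_a$ such that, for every $x$, almost surely $V_{a,k}(x)=V_a$.

Let $W=\bigcap_aP_a^{-1}V_a$. Using a countable dense set of points $x$, we find $U_k\subset E(W)$ almost surely. It follows that $P_aW=V_a$.

Now impose the conditions defining $U_k$ on $E(W)$, one input at a time. Before an input $x$ of sensor $a$ is used, the current space contains a copy of $U_k$ built from the earlier inputs and fresh ones. This copy is independent of $x$. The image of the current space under $f\mapsto P_af(x)$ is therefore all of $V_a$. Hence
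$$\dim U_k=\dim E(W)-\sum_a(\nu_a+k)\dim P_aW,$$
and $U_{d_0}\subset U_k$. ∎

## Appendix B: Proofs

The central step converts the rank formula into a bound on singular values.

**Proposition 1.** *Let $\tau>0$ and $0<\delta<1$. Suppose that each sensor $a$ has at least $\tau\pi_aN-1$ random inputs. For large $D$, with probability at least $1-e^{-N}$, the matrix $SG$ has at least $(q-\kappa(\tau)-\delta)N$ singular values greater than or equal to $D^{-\delta D}$.*

*Proof.* We may assume $q>0$. Write $\kappa=\kappa(\tau)$. We fix a small $\eta>0$, then a large integer $\ell$, and then let $D$ grow.

*Step 1: a problem of fixed size.* Let $\Lambda=\{l\in\mathbb N^m:|l|\le\ell-m\}$. For $y\in[0,1]^m$ put $E^y=\bigoplus_{l\in\Lambda}E_{(y+l)/\ell}$. Distinct exponentials in $s$ are independent, so $E^y(W)$ is the direct sum of the spaces $E_{(y+l)/\ell}(W)$. We claim that for large $\ell$
$$\dim E^y(W)\le(\tau c(W)+\kappa+\eta)|\Lambda|\quad\text{for all }y\text{ and }W.\tag{10}$$

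Fix $W_0$. Cover its exceptional set from Lemma 1(i), within $[0,1]^m$, by finitely many open cubes of small total volume. For large $\ell$ these contain an arbitrarily small fraction of the points $(y+l)/\ell$, uniformly in $y$. By semicontinuity and compactness, all $W$ near $W_0$ satisfy $c(W)\ge c(W_0)$, and $\dim E_\zeta(W)\le q(W_0)$ for $\zeta\in[0,1]^m$ outside the cubes. Since $q(W_0)\le\tau c(W_0)+\kappa$, this proves (10) near $W_0$. Finitely many such neighborhoods cover the Grassmannians.

Choose $y$ so that the columns of every $F(\cdot,(y+l)/\ell)$ are independent. Apply Lemma 3 to $E^y$, with $\lfloor\tau\pi_a|\Lambda|\rfloor-1$ inputs for sensor $a$. By (10), the subspace with zero data has dimension at most $(\kappa+\eta)|\Lambda|+O(1)\le(\kappa+2\eta)|\Lambda|$. We reduce it to zero with at most that many *auxiliary* measurements, each reading one coordinate at one point.

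We now have a finite list of sensors $Q_i$ and points $(s_i,t_i)$. The block matrix
$$Z(y)=\big[\,v_i^{\,l}\,Q_i\,b(t_i,(y+l)/\ell)\,\big]_{i,\ l\in\Lambda}$$
has full column rank at the chosen $y$ when $v_i=e^{s_i/\ell}$, taken coordinatewise. A nonzero maximal minor is a polynomial in the $v_i$. We may therefore move all the $v_i$ to the unit torus and keep this minor nonzero.

The minor is analytic in $y$, so its zero set is closed and null. Hence there is $c_1>0$ such that, for large $k$, the least singular value of $Z(\gamma/k)$ is at least $2c_1$ for a fraction at least $1-\eta$ of the indices $\gamma\in\{0,\dots,k-1\}^m$. We call these indices good.

*Step 2: a large determinant at complex points.* We enlarge the design by cosets, as in multicoset sampling. Let $k=\lfloor D/\ell\rfloor$. Let $\tilde b$ and $\tilde G$ be the truncations of $b$ and $G$ at degree $2D$ in $t$. For large $D$, replacing $b(t_i,(\gamma/k+l)/\ell)$ by $\tilde b(t_i,(\gamma+kl)/D)$ leaves the least singular value at least $c_1$ for every good $\gamma$.

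The set $\mathcal A=\{\gamma+kl:\gamma\text{ good},\ l\in\Lambda\}$ lies in $\{|\alpha|\le D\}$. For large $\ell$ and $D$,
$$(1-2\eta)N\le|\mathcal A|\le k^m|\Lambda|\le N.$$
Replace each $i$ by the $k^m$ pairs $(w,t_i)$ with $w^k=v_i$ coordinatewise. This uses at most $\tau\pi_aN-1$ points of sensor $a$ and at most $(\kappa+2\eta)N$ auxiliary points. Consider the matrix
$$\big[\,w^\alpha Q_i\,\tilde b(t_i,\alpha/D)\,\big]_{(i,w),\ \alpha\in\mathcal A}.\tag{11}$$
By orthogonality of characters, for any vectors $a_\alpha$,
$$\sum_{w^k=v_i}\Big|\sum_{\alpha\in\mathcal A} w^\alpha a_\alpha\Big|^2=k^m\sum_{\gamma\text{ good}}\Big|\sum_{l\in\Lambda} v_i^{\,l}a_{\gamma+kl}\Big|^2 .$$
So (11) has least singular value at least $k^{m/2}c_1\ge1$. It has $\nu=q|\mathcal A|$ columns and at most $CN$ rows. By the Cauchy–Binet formula, some $\nu\times\nu$ minor $\Theta$ has modulus at least $e^{-CN}$.

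*Step 3: transfer to random real points.* Regard $\Theta$ as a polynomial with independent variables $(w,t)$ for each point. It has degree at most $2dD$ in each variable. It is homogeneous in all the $w$ together, of degree $\sigma=q\sum_{\alpha\in\mathcal A}|\alpha|$.

Substitute $w=1+z/D$. The part of top degree in $z$ is $D^{-\sigma}\Theta(z,t)$. By Cauchy's inequality there is a point, with $z$ on the unit torus and $t$ as in Step 2, at which
$$|\Theta(1+z/D,t)|\ge D^{-\sigma}e^{-CN}.$$

Now take the points from the random sample, and draw the auxiliary points independently from $\rho$. At a point $(s,t)$ set $z=D(e^{s/D}-1)$, so that $w^\alpha=e^{\alpha\cdot s/D}$. The pairs $(z,t)$ have densities and supports bounded uniformly in $D$. Lemma 2 shows that, with probability at least $1-e^{-N}$,
$$|\Theta|\ge D^{-\sigma}e^{-CDN}.\tag{12}$$

*Step 4: singular values.* Let $S'$ be the sampling map at these points, including the auxiliary ones. By (6), the matrix (11) at these points is the product of $S'\tilde G$, the diagonal matrix with entries $D^{-|\beta|}$, and a binomial matrix of norm at most $e^{CD}$.

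Let $\sigma_0$ be the sum of the $\nu$ smallest values of $|\beta|$, with each $\beta$ counted $q$ times. Let $\varsigma_1\ge\varsigma_2\ge\dots$ be the singular values of $S'\tilde G$. Taking $\nu$-th exterior powers gives
$$|\Theta|\le\varsigma_1\cdots\varsigma_\nu\,D^{-\sigma_0}e^{CDN}.$$
Also $\sigma-\sigma_0\le D(qN-\nu)\le2\eta qDN$. Together with (12), this yields
$$\varsigma_1\cdots\varsigma_\nu\ge D^{-2\eta qDN}e^{-CDN}.$$
Each $\varsigma_i$ is at most $e^{CD}$, by (7) and (8). Hence at most $(2\eta q/\delta+o(1))N$ of the first $\nu$ are below $2D^{-\delta D}$.

By (8), replacing $\tilde G$ by $G$ changes the singular values by at most $e^{CD}D^{-D}$. Deleting the auxiliary rows lowers the count of large singular values by at most $(\kappa+2\eta)N$. Adding the unused rows of $S$ cannot lower it. So $SG$ has at least
$$\big(q(1-2\eta)-2\eta q/\delta-\kappa-2\eta-o(1)\big)N$$
singular values greater than or equal to $D^{-\delta D}$. The claim follows for small $\eta$. ∎

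A small additional sample controls the remaining directions. This step uses the small-ball method of (Koltchinskii and Mendelson, 2015).

**Proposition 2.** *Assume that $\bigcap_a\ker P_a=0$ and $\kappa(\tau)=0$. Fix $\varepsilon,c'>0$ and let $n\ge(1+\varepsilon)\tau N$. With probability tending to one as $D\to\infty$, every $f\in\mathcal S_{c'}$ satisfies*
$$\|f\|_\infty\le D^{\varepsilon D}\big(D^{-D/2}|f|_{c'}+|Sf|\big).$$

*Proof.* By discarding inputs we may assume $n=O(N)$. Let $S_1$ use the first $\lfloor\tau\pi_aN\rfloor$ inputs of each sensor. Let $S_2$ use the others, of which there are at least $\varepsilon\tau\pi_aN-1$.

Fix a small $\delta$ and put $K=\lceil(1+2\delta)D\rceil$. Let $\mathcal J$ be the space of truncations at degree $K$ of formal solutions, with the coefficient norm. By Proposition 1 and (8), $S_1T_KG$ has at least $(q-\delta)N$ singular values above $D^{-\delta D}/2$. By (7), the map $T_KG$ into $\mathcal J$ has norm at most $e^{CD}$. Thus $S_1$, restricted to $\mathcal J$, has at least $(q-\delta)N$ singular values above $D^{-2\delta D}$.

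Let $U\subset\mathcal J$ be spanned by the remaining right singular vectors. Then
$$\dim U\le\big(q(1+2\delta)^m-q+\delta+o(1)\big)N.$$
Writing $g=g_1+g_2\in U^\perp\oplus U$, we have $|g_1|\le D^{2\delta D}|S_1g|$.

Condition on $S_1$. For a row $v$ of a sensor, the sets $\{x:|v\,g(x)|\ge1\}$ with $g\in U$ have VC dimension $O(\dim U+1)$. We use the $\epsilon$-net theorem (Blumer et al, 1989). It states that, for an absolute constant $C_0$, a sample whose size $n'$ is at least $C_0$ times the VC dimension meets every set of the class of probability at least $1/2$, except with probability $2e^{-n'/C_0}$.

For small $\delta$ this applies to the inputs of $S_2$. By (9) and $\bigcap_a\ker P_a=0$, we obtain $|g_2|\le e^{CD}|S_2g_2|$ for all $g_2\in U$. Since $|S_2g_2|\le|S_2g|+e^{CD}|g_1|$, it follows that
$$|g|\le D^{3\delta D}|Sg|\qquad(g\in\mathcal J).$$
Cauchy's inequality at radius $\sqrt D$ gives $\|f-T_Kf\|_\infty\le e^{CD}D^{-D/2}|f|_{c'}$. Apply the last display to $g=T_Kf$, with $4\delta<\varepsilon$. ∎

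For the lower bounds we need to place the functions $Gu$ in $\mathcal H$. We return to the setting of Theorem 1.

**Lemma 4.** *Fix $W$ and add to (1) the equations $f(x)\in W$. The map $G$ of this system, defined on $\mathbb R^{q(W)N}$, can be chosen together with a linear map $G^\sharp$ into $\mathcal H(W)$ so that*
$$\|G^\sharp u\|_\Gamma\le e^{CD}D^{D/2}|u|,\qquad\|G^\sharp u-Gu\|_\infty\le e^{CD}D^{-D}|u|.$$

*Proof.* By (7), for every fixed $c>0$,
$$|Gu|_c\le e^{CD}D^{D/2}|u|.\tag{13}$$
For type (K1) we take $G^\sharp=G$.

For type (K2) we have $m=p$. Over the rational functions, $\ker L$ is the range of $B$. After clearing denominators we may therefore take $Y=BB_1$ in Lemma 1, with $B_1$ a polynomial matrix. Then $Gu=B(\partial)B_1(\partial)g$, where
$$g=\sum_\beta u_\beta\prod_i\big(D(e^{x_i/D}-1)\big)^{\beta_i}.$$
The function $g$ also satisfies (7) and (13).

Let $e^{-a|x-x'|^2}$ be the widest of the kernels $K_i$. Its RKHS embeds continuously in those of the others. Its squared norm is proportional to $\int_{\mathbb C^p}|f(z)e^{az\cdot z}|^2e^{-2a|z|^2}$ (Steinwart and Christmann, 2008, Sect. 4.4). Put
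$$\psi(z)=e^{-az\cdot z}\sum_{l\le D}\frac{(az\cdot z)^l}{l!},\qquad G^\sharp u=B(\partial)B_1(\partial)(\psi g).$$
This field takes values in $W$, because the columns of $BB_1$ do.

The sum in $\psi$ is bounded by $4^De^{a|z|^2/4}$. Use (13) with $c=a/4$, and then Cauchy's inequality. Each derivative of $\psi g$ of fixed order, multiplied by $e^{az\cdot z}$, is bounded by $e^{CD}D^{D/2}e^{3a|z|^2/4}|u|$. This proves the first estimate. The second follows from $|\psi-1|\le C^D/D!$ on a fixed complex neighborhood of $\mathcal X$. ∎

We can now prove the two theorems.

*Proof of Theorem 1.*

*Upper bounds on the error.* Let $\tau>0$ be such that (3) has a maximizer $W_0\subset Y_j$. Replace $W_0$ by $\bigcap_aP_a^{-1}(P_aW_0)$. This preserves $c$ and does not decrease $q$. The new space still lies in $Y_j$, because some sensor reads the $j$-th output.

For a solution $f$, let $\bar f$ be its image in $\mathbb R^d/W_0$. It solves the system whose module is the submodule $RW_0^\perp$ of $\mathcal M$. The sensors induce maps $\mathbb R^d/W_0\to P_a\mathbb R^d/P_aW_0$, and these have trivial common kernel.

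For $W\supset W_0$, formula (5) and additivity of rank show that the invariants of the new system at $W/W_0$ are $q(W)-q(W_0)$ and $c(W)-c(W_0)$. Since $W_0$ is a maximizer, the new system has $\kappa(\tau)=0$.

The output $f^j$ is a fixed linear function of $\bar f$, and the data of $\bar f$ are fixed linear functions of those of $f$. Proposition 2 therefore gives, for $n\ge(1+\varepsilon)\tau N$ and with probability tending to one,
$$\|f^j\|_\infty\le CD^{\varepsilon D}\big(D^{-D/2}\|f\|_\Gamma+|Sf|\big)\qquad(f\in\mathcal H).\tag{14}$$
For the largest admissible $D$ we get $r_j\le CD^{-(1/2-\varepsilon)D}$, where
$$D\log D\sim\frac1m\Big(\frac{m!\,n}{(1+\varepsilon)\tau}\Big)^{1/m}\log n .$$
Let $\varepsilon\to0$, and let $\tau$ approach $\mu_j$ within the set that defines it. This proves the upper bound on $r_j$. The bound on $r$ follows from $\mu_j\le\mu$.

*Lower bound in (i).* Let $0<\tau<\mu_j$, and let $W$ be a maximizer in (3). By the definition of $\mu_j$,
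$$\kappa:=q(W)-\tau c(W)\ >\ \kappa':=\max_{W'\subset Y_j}[\,q(W')-\tau c(W')\,]\ \ge0 .$$
Take the largest $D$ with $\tau N\le n$, so that $n\sim\tau N$. Let $G$ and $G^\sharp$ be as in Lemma 4. Each input of sensor $a$ imposes at most $\dim P_aW$ conditions on a $W$-valued function. Hence
$$\dim\ker(SG^\sharp)\ge q(W)N-nc(W)=(\kappa-o(1))N.\tag{15}$$

Introduce, for the proof only, a further sensor that reads $f^j$. Give it weight $\pi_0=q(W)/\tau$ and $q(W)N$ independent inputs. Call the enlarged sampling map $S_+$.

Consider (3) for the $W$-valued system and the enlarged scheme. A subspace $W'\not\subset Y_j$ contributes at most $q(W)-\tau\pi_0=0$. A subspace $W'\subset Y_j$ contributes $q(W\cap W')-\tau c(W')\le\kappa'$. So the maximum is at most $\kappa'$.

Fix $0<\delta<\min\{\kappa-\kappa',1/4\}$. By Proposition 1, with probability tending to one, $|S_+Gu|\ge D^{-\delta D}|u|$ on a subspace of codimension at most $(\kappa'+\delta)N$. By (15), this subspace contains a unit vector $u$ with $SG^\sharp u=0$.

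Lemma 4 gives $|SGu|\le e^{CD}D^{-D}$. The added sensor must therefore account for the lower bound on $|S_+Gu|$, and so
$$\|(Gu)^j\|_\infty\ge D^{-\delta D}/(C\sqrt N).$$
Both $Gu$ and $G^\sharp u$ are within $e^{CD}D^{-D}$ of the polynomial $T_{2D}Gu$ on $\mathcal X$. By (9), $\|(G^\sharp u)^j\|_\rho\ge D^{-2\delta D}$. Dividing by $\|G^\sharp u\|_\Gamma$, we obtain
$$r_j\ge D^{-(1/2+3\delta)D}.$$
Let $\delta\to0$ and then $\tau\uparrow\mu_j$.

*Lower bound in (ii).* Let $0<\tau<\mu$, and choose $W$ with $\kappa:=q(W)-\tau c(W)>0$. With $D$, $G$ and $G^\sharp$ as above, (15) holds for every choice of inputs.

Fix $0<\delta<\min\{\kappa,1/4\}$. Apply Proposition 1 to the $W$-valued system with the single sensor $I$, of weight $q(W)/\tau$. The maximum in (3) is then zero. One successful realization provides a fixed subspace, of codimension at most $\delta N$, on which
$$\|Gu\|_\infty\ge D^{-\delta D}|u|/(C\sqrt N).$$
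This subspace meets $\ker(SG^\sharp)$ nontrivially, whatever the inputs. The preceding argument, applied to the largest component of $Gu$, gives $r\ge D^{-(1/2+3\delta)D}$. Let $\delta\to0$ and $\tau\uparrow\mu$. ∎

*Proof of Theorem 2.* Put $g=\hat f-f$. We have $|y-Sf|^2\le Cn\lambda_n$, and (4) implies $|g_\lambda(t)|\sqrt t\le C/\sqrt\lambda$. Spectral calculus then gives
$$\|g\|_\Gamma\le C,\qquad|Sg|^2\le Cn\lambda_n .$$
Take $\tau$ as in (14) and a small $\varepsilon'>0$. Let $D$ be the largest integer such that
$$n_0:=\lceil(1+\varepsilon')\tau N\rceil\le n\quad\text{and}\quad D^{-D/2}\ge\sqrt{\lambda_n}.$$
Then $D\to\infty$.

Form $\lfloor n/n_0\rfloor$ disjoint subsamples, each with $\lfloor\pi_an_0\rfloor$ inputs of sensor $a$. By Markov's inequality, with probability tending to one, at least half of them satisfy (14) with $\varepsilon'$ in place of $\varepsilon$. On one of these, the squared data of $g$ sum to at most $Cn_0\lambda_n$. Hence
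$$\|g^j\|_\infty\le C\sqrt N\,D^{-(1/2-\varepsilon')D}.$$
By maximality of $D$,
$$\tfrac12D\log D\ge(1-o(1))\min\Big\{\Big(\frac{\mu_j}{(1+\varepsilon')\tau}\Big)^{1/m}\Psi_j,\ \log\frac1{\sqrt{\lambda_n}}\Big\}.$$
The result follows by taking $\varepsilon'$ small and $\tau$ close to $\mu_j$. ∎

## References

Alexander J, Hirschowitz A (1995) Polynomial interpolation in several variables. Journal of Algebraic Geometry 4:201–222

Baldassarre L, Rosasco L, Barla A, Verri A (2011) Multi-output learning via spectral filtering. Tech. Rep. MIT-CSAIL-TR-2011-004

Blomenhofer AT, Casarotti A (2023) Nondefectivity of invariant secant varieties. arXiv:2312.12335

Blumer A, Ehrenfeucht A, Haussler D, Warmuth M (1989) Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM 36:929–965

Chen Z, Fan J, Wang K (2026) When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832

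Eisenbud D (1995) Commutative Algebra with a View Toward Algebraic Geometry. Springer

Fuselier E (2008) Sobolev-type approximation rates for divergence-free and curl-free RBF interpolants. Mathematics of Computation 77:1407–1423

Harder G, Narasimhan MS (1975) On the cohomology groups of moduli spaces of vector bundles on curves. Mathematische Annalen 212:215–248

Härkönen M, Lange-Hegermann M, Raiţă B (2023) Gaussian process priors for systems of linear partial differential equations with constant coefficients. In: ICML

Jidling C, Wahlström N, Wills A, Schön T (2017) Linearly constrained Gaussian processes. In: NIPS

Karvonen T (2022) Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473

Koltchinskii V, Mendelson S (2015) Bounding the smallest singular value of a random matrix without concentration. International Mathematics Research Notices 2015:12991–13008

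Lange-Hegermann M (2018) Algorithmic linearly constrained Gaussian processes. In: NeurIPS

Meunier D, Shen Z, Mollenhauer M, Gretton A, Li Z (2024) Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778

Rieger C, Zwicknagl B (2010) Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. Advances in Computational Mathematics 32:103–129

Steinwart I, Christmann A (2008) Support Vector Machines. Springer

Sun Z, Dong L, Ling L (2026) Error estimates for vector field interpolation based on generalized matrix-valued kernels. arXiv:2608.04313

Venkataramani R, Bresler Y (2004) Multiple-input multiple-output sampling: necessary density conditions. IEEE Transactions on Information Theory 50:1754–1768

Wendland H (2005) Scattered Data Approximation. Cambridge University Press
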